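# An Exponential Delay Law for Max-Min Fair Multicast Queues in Heavily Loaded MISO Content-Centric Networks with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simple Multicast Queue (SMQ) merges requests for the same file. Raghu, Panju and Sharma showed that it is stable at every arrival rate in a MISO downlink with max-min fair (MMF) beamforming. We determine how far its delay can be improved in heavy traffic. Fix $L\ge3$ antennas, the library and the SNR, and take statistically identical users in i.i.d. Rayleigh fading. Let the load $\rho$, which is proportional to the request rate $\lambda$, tend to infinity, with many more than $e^{\rho/(L-1)}$ users. We consider all stationary policies that choose their multicast groups before seeing the current channel and serve them in full by MMF, MMF-SIC or rate-splitting beamforming, under a time-average power constraint. The least mean waiting time is asymptotic to $C_LN_e\,e^{\rho/(L-1)}/(\lambda\rho)$, where $C_L$ is explicit and $N_e$ is the exponential of the entropy of the file popularities. SMQ with one stream and constant power attains this value. In contrast, Loopback, which lets some users fail and retry, has a mean delay bounded uniformly in the load and the number of users. The proofs rest on a Gumbel limit law for the MMF beamforming gain.

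**Index Terms:** MISO, Multicast Queue, Max-Min Fairness, Rate Splitting, Queueing Delay, Lower Bounds.

## I. Introduction

In a content-centric network (CCN), one transmission can serve every user who is waiting for a file. A queue that merges such requests holds at most one waiting entry per file, whatever the traffic. Raghu, Panju and Sharma [1] combine this Simple Multicast Queue (SMQ) with three MMF beamforming schemes. They prove stationarity, approximate the mean delay, and propose a dual queue (DSMQ) to protect users with good channels. Their simulations favour SMQ with plain MMF beamforming for homogeneous users, and they conclude that power control and Loopback are ineffective with multiple antennas.

A bounded number of entries does not imply a small delay. A longer wait produces a larger group, a larger group has a lower MMF rate, and a lower rate lengthens the wait. We find where this feedback settles, and whether a better queue or beamformer can move that point.

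We first review related work. The multicast queue was analysed in [2] through an M/G/1 approximation, and dynamic multicast scheduling is studied in [3]. When service times do not depend on the group, broadcast schedules follow the square-root rule of [4]. We reuse the quadratic waiting-time estimate behind that rule. MMF multicast beamforming goes back to [5]. With $L$ antennas and $k$ users, the multicast capacity has order $k^{-1/L}$ [6], [7], and the additional loss from using a single beam motivates [8]. Delay bounds for isotropic transmission to a fixed audience are given in [9]. For a single antenna, the benefit of not waiting for the worst user is known from [10] and from simulations in [2]. We know of no earlier delay lower bound in which the queue determines the group sizes and the groups determine the MMF rate.

The MMF gain is also the solution of a random covering problem. Janson [11] proved Gumbel laws for coverings by small sets. For long cylinders, which are closer to our sets, Broman and Mussini [12] proved tightness around a centring of the same form as ours. Our limit law follows the clumping picture of Aldous [13]. Our analysis of SMQ uses a separation of time scales like the averaging principle for polling systems [14].

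Our contributions are as follows.

- For $L\ge3$, we find the limit law of the MMF gain of a large group, with all constants (Proposition 1).
- For homogeneous users, we prove a delay lower bound that is exponential in the load when the population is large enough (Theorem 1). It covers every stationary policy that fixes its groups before seeing the channel and serves them in full with the beamformers of [1].
- We show that SMQ attains this bound in the same regime, including the leading constant (Theorem 2). Extra streams, rate splitting, extra queues and power control therefore save only a vanishing fraction of the waiting time.
- For heterogeneous users under a peak power constraint, we show that such policies cannot shield good users from the total load, unless some requests are starved (Proposition 2).
- For homogeneous users, we show that Loopback has uniformly bounded mean delay (Proposition 3). So the negative finding on Loopback in [1] does not extend to large populations.

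Section II gives the model and Section III studies the beamforming gain. Sections IV and V prove the lower and upper bounds. Section VI treats DSMQ and Loopback, and Section VII concludes.

*Notation:* $(\cdot)^H$ is the Hermitian transpose, $a_+=\max(a,0)$, and $\gamma$ is Euler's constant. We write $n=L-1$. The positive constants $c,C$ may change from line to line. They depend only on $L$, except in Sections IV and V, where they may also depend on the SNR and the popularities.

## II. System Model

We use the model of [1]. A base station (BS) with $L\ge3$ antennas, bandwidth $B$ and power $P$ serves $K<\infty$ users from a library of $N$ files of $F$ bits each. User $u$ requests file $i$ according to an independent Poisson process of rate $\lambda_{iu}$, and $\lambda=\sum_{i,u}\lambda_{iu}$.

The normalised channels $\mathbf h_u\sim\mathcal{CN}(0,\mathbf I_L)$ are independent across users and transmissions, and constant during a transmission. A beamformer $\mathbf w$ uses power $P\|\mathbf w\|^2$ and gives user $u$ the SNR $\eta_u|\mathbf h_u^H\mathbf w|^2$. Define the *load* $\rho$ by
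$$\tau=\frac{F\ln2}{B},\qquad \rho=\tau\sum_{i,u}\frac{\lambda_{iu}}{\eta_u}.$$
The system is *homogeneous* if $\eta_u=\eta$ and $\lambda_{iu}=\lambda p_i/K$ with all $p_i>0$. Then $\rho=\lambda\tau/\eta$.

**Beamforming schemes.** A *group* is a file together with a nonempty set of users waiting for it. A transmission serves groups with user sets $U_1,\dots,U_S$ by one of the three schemes of [1].

- *MMF* ($P1$) sends file $s$ on one stream, decoded by $U_s$.
- *MMF-SIC* ($P2$) divides the $SF$ bits among $S$ streams, each decoded by $\bigcup_sU_s$.
- *MMF-RS* ($P3$) sends a fraction $\alpha_s$ of file $s$ on a common stream decoded by $\bigcup_sU_s$, and the rest on a stream decoded by $U_s$.

In each scheme, the rate of a stream $\mathbf w$ is at most $B\log_2(1+\eta_u|\mathbf h_u^H\mathbf w|^2)$ for every user $u$ who decodes it. Our lower bounds use no other rate constraint.

**Admissible policies.** A policy is *admissible* if the following hold.

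1. It chooses $S$ and the groups using any past information, but not the channel of the coming transmission. It may idle.
2. After seeing the channel, it chooses a scheme, beamformers and power, and serves the chosen groups in full. Transmissions do not overlap and are not interrupted.
3. It runs in a stationary ergodic regime in which the energy spent per unit time is at most $P$.

This class contains SMQ for every $S$, DSMQ and its versions with more queues, and power control under a time-average constraint. It does not contain Loopback. We also omit the optional rule of [1] that postpones a transmission whose rate is below $r_\epsilon$. That rule is there to make the mean service time finite, which is automatic for $L\ge3$.

**SMQ.** Below, SMQ has $S=1$, power $P$ and the optimal MMF beamformer. A request joins the waiting entry of its file, or opens a new entry at the tail if there is none. Entries are served in order.

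Let $W$ be the stationary mean time from a request to the start of the transmission that serves it. Let $D\ge W$ be the mean sojourn time, which includes that transmission. For homogeneous systems put
$$N_e=e^{-\sum_ip_i\ln p_i},\qquad \kappa=\frac4\pi(n!)^{2/n}\,\frac{e^{(\rho-\gamma)/n}}{\rho},\qquad W^*=\frac{N_e\,\kappa}{2\lambda}.\tag{1}$$
Limits $\rho\to\infty$ are taken by increasing $\lambda$ with $L,N,(p_i),\eta,\tau$ fixed. The population $K$ may vary with $\rho$.

## III. Beamforming Gain of a Large Group

### A. Energy of a Transmission

Let $G(U)=\max_{\|\mathbf w\|=1}\min_{u\in U}\eta_u|\mathbf h_u^H\mathbf w|^2$.

**Lemma 1.** *Under each of the three schemes, a transmission uses energy at least $P\tau\sum_s1/G(U_s)$.*

*Proof.* Suppose a stream $\mathbf w$ carries $\alpha F$ bits to all of $U$ within time $T$. Since $\ln(1+x)\le x$, we have $T\|\mathbf w\|^2\ge\alpha\tau/G(U)$. Sum over the streams and use $G(\bigcup_rU_r)\le G(U_s)$ for each $s$. ∎

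Write $G_k$ for the gain of $k$ users with all $\eta_u=1$, and set
$$X_k=kG_k,\qquad \psi(k)=E[1/X_k].$$

### B. Upper Tail

Identify unit vectors that differ by a phase, and use the metric $(1-|\mathbf v^H\mathbf w|^2)^{1/2}$. A ball of radius $r\le1$ has uniform probability $r^{2n}$, so there is an $r$-net with at most $(2/r)^{2n}$ points.

Given $\mathbf v$, rotate the phase of a channel $\mathbf h$ so that its component $h_0$ along $\mathbf v$ is nonnegative. Let $\mathbf z$ be the orthogonal component and $Z=\|\mathbf z\|$. Then $h_0^2\sim\mathrm{Exp}(1)$ and $\mathbf z\sim\mathcal{CN}(0,\mathbf I_n)$ are independent. For $\mathbf w$ within distance $r$ of $\mathbf v$,
$$h_0\sqrt{1-r^2}-rZ\le|\mathbf h^H\mathbf w|\le h_0+rZ.\tag{2}$$
If $r\sqrt t\le1$, then also
$$\Pr(h_0\ge\sqrt t-rZ)\le e^{-t}E\,e^{2r\sqrt tZ}\le e^{-t+Cr\sqrt t}.\tag{3}$$

**Lemma 2.** *Let $t_1,\dots,t_k\ge0$ have sum $x\ge1$. The probability that some unit vector $\mathbf w$ satisfies $|\mathbf h_u^H\mathbf w|^2\ge t_u$ for all $u\le k$ is at most $C(kx)^ne^{-x}$.*

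*Proof.* Take an $r$-net with $r=(kx)^{-1/2}$. If such a $\mathbf w$ exists, then by (2), at some net point every user $u$ has $h_0\ge\sqrt{t_u}-rZ$. Since $\sum_ur\sqrt{t_u}\le1$, (3) bounds the probability of this by $Ce^{-x}$ for each net point. ∎

### C. Limit Law

For real $k>1$ define
$$c_k=n\ln\Big(\frac\pi4\,nk\ln k\Big)-2\ln n!,\qquad m(k)=c_k+\gamma .$$
The value $\kappa$ in (1) is chosen so that $m(\kappa)=\rho+o(1)$.

**Proposition 1.** *Let $L\ge3$. As $k\to\infty$, $\Pr(X_k-c_k<a)\to\exp(-e^{-a})$ for every real $a$. Moreover,*
$$\frac1{\psi(k)}=m(k)+o(1),\qquad \mathrm{Var}\frac1{X_k}=O\big((\ln k)^{-4}\big),\qquad \sup_{k\ge1}E\,X_k^{-5/2}<\infty.\tag{4}$$

We use two published facts.

- *Ball's complex plank theorem* [15]. If $\mathbf v_u$ are unit vectors in a complex Hilbert space and $t_u\ge0$ sum to 1, some unit vector $\mathbf w$ has $|\mathbf v_u^H\mathbf w|^2\ge t_u$ for all $u$.
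- In a stationary isotropic Poisson hyperplane tessellation, let $Y$ be the volume of the cell containing the origin. Then $E[1/Y]$ equals the intensity of cells, which equals the intensity of vertices [16, Ch. 10].

*Proof.* In Steps 1–4, replace the $k$ channels by a Poisson process of channels with mean size $k$, and call its gain $\tilde G$. Let
$$0.9\,n\ln k\le x\le2n\ln k,\qquad t=x/k,\qquad \delta=(kx)^{-1/2}=1/(k\sqrt t).$$
Say that $\mathbf h$ *covers* $\mathbf w$ if $|\mathbf h^H\mathbf w|^2<t$. This has probability $p=1-e^{-t}$, and $kp=x+o(1)$.

Parametrise unit vectors by $\mathbf w_y=(\sqrt{1-\delta^2|y|^2},\,\delta y)$ with $y\in\mathbb C^n$ and $|y|\le1/\delta$. The uniform measure is proportional to Lebesgue measure in $y$. Let $V$ be the Lebesgue volume of the uncovered set. Then
$$EV=\frac{\pi^n}{n!}(kx)^ne^{-kp}.$$
Let $V^\circ$ be the uncovered volume after deleting the channels that cover $\mathbf w_0$. This deletion is the same as conditioning $\mathbf w_0$ to be uncovered. So unitary invariance gives, for $f\ge0$,
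$$E[Vf(V)]=EV\cdot Ef(V^\circ).\tag{5}$$
In Steps 1–3, $h_0$ and $\mathbf z$ refer to $\mathbf v=\mathbf w_0$.

*Step 1: two-point bounds and the lower tail.* Put $s=\delta|y|$. Given $h_0$, the variable $\mathbf h^H\mathbf w_y$ is complex Gaussian with variance $s^2$. Hence
$$\Pr(\mathbf h\text{ covers }\mathbf w_y\mid h_0)\le t/s^2=x^2/|y|^2.\tag{6}$$
Next, suppose $\sqrt t-\min(s,\sqrt t)\le h_0<\sqrt t$ and $\mathrm{Re}(\mathbf z^Hy)\ge2|y|$. Then $\mathbf h$ covers $\mathbf w_0$ but not $\mathbf w_y$. This event has probability at least $c\sqrt t\min(s,\sqrt t)$. By symmetry, the same bound holds for covering $\mathbf w_y$ but not $\mathbf w_0$. Thus the probability that $y$ is uncovered after the deletion is at most
$$\min\big\{e^{-c\min(x,|y|)},\ e^{-kp(1-x^2/|y|^2)}\big\}.\tag{7}$$

For fixed $R$, call $y$ *near* if $|y|\le R$, *far* if $|y|>k^{1/4}$, and *intermediate* otherwise. Use the first bound in (7) for $|y|\le2x$ and the second beyond. The intermediate region contributes to $EV^\circ$ at most
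$$\int_{|y|>R}e^{-c|y|/2}\,dy+Ck^{n/2}e^{-3kp/4}=\epsilon(R)+o(1),\tag{8}$$
where $\epsilon(R)\to0$ as $R\to\infty$. The far region contributes at most $e^{x^3/\sqrt k}EV$. By Chebyshev's inequality and (5),
$$\Pr(\tilde G<t)\le\Pr(V=0)\le\frac{EV^\circ}{EV}-1\le Ce^{x-c_k}+Ck^{-1/3}.\tag{9}$$

*Step 2: the near region.* Now fix $a$ and take $x=c_k+a$. Then $EV\to v:=4^nn!\,e^{-a}$. Call a channel *weak* if $t\le h_0^2<4t$ and *strong* if $h_0^2\ge4t$.

By (2), a strong channel can cover a near point only if $h_0\le4\delta RZ$. The expected number of such channels is $O(k\delta^2R^2)=O(R^2/x)\to0$.

For a weak channel put $\sigma=k(h_0^2-t)$. On bounded sets, the pairs $(\sigma,\mathbf z)$ converge in total variation to a Poisson process of intensity $d\sigma\otimes\mathcal{CN}(0,\mathbf I_n)$ on $\sigma>0$. Uniformly for bounded $\sigma,\mathbf z,y$,
$$k(|\mathbf h^H\mathbf w_y|^2-t)=\sigma+2\,\mathrm{Re}(\mathbf z^Hy)+o(1).$$
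By (2), a weak channel that covers a near point has $\sigma\le3RZ+1$. The expected number of such channels with $Z>M$ is at most $E[3RZ+1;Z>M]$, which vanishes as $M\to\infty$.

Let $Y_{k,R}$ be the near volume left uncovered by the weak channels. It follows that $Y_{k,R}$ converges in law, as $k\to\infty$ and then $R\to\infty$, to the volume $Y$ of the cell at the origin cut out by the hyperplanes $\sigma+2\,\mathrm{Re}(\mathbf z^Hy)=0$.

The same hyperplane process is obtained by giving $\sigma$ intensity $1/2$ on all of $\mathbb R$. It is therefore stationary and isotropic in $\mathbb R^{2n}$. Counting its vertices gives
$$E\frac1Y=\frac{2^{-2n}}{(2n)!}E|\det(2\mathbf z_1,\dots,2\mathbf z_{2n})|=\frac1{(2n)!}\prod_{j=1}^{2n}\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac j2)}=\frac1{4^nn!}.\tag{10}$$
Here the $\mathbf z_j$ are viewed as real vectors with independent $\mathcal N(0,1/2)$ entries, and the product comes from Gram–Schmidt orthogonalisation.

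*Step 3: the law of $V$.* Let $V'$ be the far volume left uncovered by the strong channels. It is independent of $Y_{k,R}$. It dominates the far part of $V^\circ$, which dominates the far part of $V$. By (6), $EV'\le e^{4x^3/\sqrt k}EV$. The far part of $V$ has mean $(1-o(1))EV$. So $V'$ differs by $o(1)$ in $L^1$ both from $V$ and from the far part of $V^\circ$.

Let $\varphi_k(\theta)=Ee^{-\theta V}$. Combining this with (5), (8) and Step 2 gives
$$-\varphi_k'(\theta)=v\,\varphi_k(\theta)\,Ee^{-\theta Y}+o(1).$$
Since $\varphi_k(\theta)\ge e^{-\theta EV}$, we may divide by $\varphi_k$ and integrate by bounded convergence:
$$\varphi_k(\theta)\to\exp\Big(-v\,E\frac{1-e^{-\theta Y}}Y\Big).$$
By (10), the right side tends to $\exp(-e^{-a})$ as $\theta\to\infty$. For every $v_0>0$ we have $\Pr(V=0)\le\varphi_k(\theta)\le\Pr(V<v_0)+e^{-\theta v_0}$. Therefore
$$\limsup_k\Pr(k\tilde G<x)\le\exp(-e^{-a})\le\liminf_k\Pr(V<v_0).\tag{11}$$

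*Step 4: from volume to gain.* Fix $\alpha,\varepsilon\in(0,1)$. Put $t'=t+\alpha/k$ and $r=\varepsilon\delta$, and let $v_0$ be the volume of $\{|y|\le\varepsilon\}$. Suppose $\tilde G\ge t'$ and $V<v_0$. Take a point of an $r$-net within $r$ of an optimal beamformer. Its $r$-ball has volume $v_0$, so it contains a covered point. By (2), at this net point:

- no channel has $h_0<\sqrt{t'}-rZ$;
- some channel has $\sqrt{t'}-rZ\le h_0<(\sqrt t+rZ)(1+r^2)$.

These two events are independent. By (3), the first has probability at most $Ce^{-x}$.

For the second, $\sqrt{t'}-\sqrt t\sim\alpha\delta/2$. So for large $k$ the interval has length at most $(3\varepsilon Z-\alpha/3)_+\delta$. The density of $h_0$ on it is at most $C\sqrt t(1+Z)$. Summing over the $C\varepsilon^{-2n}(kx)^n$ net points,
$$\limsup_k\Pr(\tilde G\ge t',\,V<v_0)\le Ce^{-a}\varepsilon^{1-2n}E\big[Z(1+Z);\,Z\ge\alpha/(9\varepsilon)\big].$$
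This vanishes as $\varepsilon\to0$. By (11), $\liminf_k\Pr(k\tilde G<c_k+a+\alpha)\ge\exp(-e^{-a})$. Since $a$ and $\alpha$ are arbitrary, $k\tilde G-c_k$ has the Gumbel limit.

*Step 5: fixed group size and moments.* The gain decreases when channels are added. Comparison with Poisson processes of mean $k\pm k^{2/3}$ therefore gives the same limit for $X_k-c_k$. A Poisson variable of mean $k$ is at least $k$ with probability bounded below, so (9) also bounds $\Pr(X_k<x)$, with a larger $C$.

In particular, the event $A_k=\{X_k<0.9\,n\ln k\}$ has probability $O(k^{-0.1})$. Together with (9) and Lemma 2, this shows that $E(X_k-c_k)^2$ is bounded. Hence $E(X_k-c_k)\to\gamma$.

Ball's theorem with $t_u\propto\|\mathbf h_u\|^{-2}$ gives $1/X_k\le k^{-1}\sum_u\|\mathbf h_u\|^{-2}$. Since $E\|\mathbf h\|^{-5}<\infty$ for $L\ge3$, the last claim in (4) follows. By Hölder's inequality, $A_k$ contributes $O(k^{-c})$ to the first two moments of $1/X_k$. Outside $A_k$, use
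$$\frac1{X_k}-\frac1{c_k}=-\frac{X_k-c_k}{c_kX_k}=-\frac{X_k-c_k}{c_k^2}+\frac{(X_k-c_k)^2}{c_k^2X_k}.$$
The first form gives the variance bound. The second gives $\psi(k)=c_k^{-1}-(\gamma+o(1))c_k^{-2}$, which is the first claim in (4). ∎

## IV. A Lower Bound for All Admissible Policies

By Proposition 1, the energy per served user falls only like $1/\ln k$. To carry the load, a policy must collect exponentially large groups.

**Theorem 1.** *In a homogeneous system with $L\ge3$, as $\rho\to\infty$, uniformly over $K$ and over admissible policies,*
$$W\ge\min\Big\{\frac K{\lambda\rho},\ (e^{-1/n}-o(1))W^*\Big\}.$$
*If $Ke^{-\rho/n}\to\infty$, then $W\ge(1-o(1))W^*$.*

*Proof.* Let $Q_i$ be the number of distinct users waiting for file $i$. Put $q_i=EQ_i$, $q=\sum_iq_i$ and $\theta=\rho q/K$. Little's law gives $\lambda W\ge q$. It suffices to prove
$$q\ge(1-o(1))\,e^{-\theta/n}N_e\kappa/2\quad\text{whenever }\theta\le1.\tag{12}$$
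The first claim is then immediate. For the second, either $q\ge N_e\kappa/2$ or $\theta=o(1)$.

The count $Q_i$ increases at mean rate $\lambda_i'=\lambda p_i(1-q_i/K)$. Put $\lambda'=\sum_i\lambda_i'$. Then
$$\rho':=\lambda'\tau/\eta\ge\rho-\theta,\qquad p_i':=\lambda_i'/\lambda'=p_i+o(1).$$
Sample a served group with probability proportional to its size. Let $I$ be its file and $J$ its size. Rate conservation gives $\Pr(I=i)=p_i'$.

Arrivals raise $Q_i^2$ at mean rate at most $\lambda p_i(2q_i+1)$. Serving $j$ users lowers it by at least $j^2$. Thus $\lambda_i'E[J\mid I=i]\le\lambda p_i(2q_i+1)$, and
$$\sum_iE[J\mid I=i]\le(1+o(1))(2q+N).\tag{13}$$

Groups are chosen before the channel is drawn. So by Lemma 1, a group of size $j$ costs mean energy at least $P\tau j\psi(j)/\eta$. The power constraint gives $\rho'E\psi(J)\le1$.

Fix $\varepsilon>0$. By (4), there is $j_0\ge3$ with $m(j_0)>0$ such that $\psi(j)\ge1/(m(j+j_0)+\varepsilon)$ for all $j\ge1$. The function $s\mapsto1/(m(e^s)+\varepsilon)$ is convex on $s\ge\ln j_0$, since it is the reciprocal of a positive concave function. Put $\bar J=\exp E\ln(J+j_0)$. Jensen's inequality gives $m(\bar J)\ge\rho'-\varepsilon$. Since $m(\kappa)=\rho+o(1)$ and $m(e^s)$ has slope at least $n$,
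$$\bar J\ge\kappa\,e^{-(\theta+\varepsilon+o(1))/n}.$$
A second use of Jensen's inequality gives
$$\sum_iE[J+j_0\mid I=i]=E\frac{J+j_0}{p_I'}\ge\bar J\,e^{-\sum_ip_i'\ln p_i'}=(1+o(1))N_e\bar J.$$
Compare this with (13) and let $\varepsilon\to0$ to obtain (12). ∎

*Remark.* The last use of Jensen's inequality is tight when the group size for file $i$ is proportional to $p_i$. All files should therefore be sent equally often. This differs from the square-root rule [4], and it is what SMQ does in heavy traffic.

## V. Asymptotic Optimality of SMQ

**Theorem 2.** *In a homogeneous system with $L\ge3$, as $\rho\to\infty$, SMQ satisfies $\sup_KD=O(W^*)$. If $Ke^{-\rho/n}\to\infty$, then*
$$W=(1+o(1))W^*,\qquad D\le\Big(1+2\sum_ip_i^2+o(1)\Big)W^*.$$

In this section time is measured in units of $1/\lambda$. Since $1/x\le1/\ln(1+x)\le1/x+1/2$, the service time of $k$ distinct users satisfies
$$\rho/G_k\le T\le\rho/G_k+\rho\eta/2.\tag{14}$$

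Consider the stationary sequence of services, indexed by $j\in\mathbb Z$. Service $j$ sends file $i_j$, lasts $T_j$ and clears $\kappa x_j$ requests. Just before it starts, $\kappa z_j$ requests are present. Both counts include repeated requests from the same user. Put $\bar x=Ex_0$.

Let $\mathcal F_j$ be the history up to the start of service $j$, without its channel and without the identities of the waiting users. Given $\mathcal F_j$, those identities are independent and uniform.

Every request present at the start of service $j$ is cleared within $N$ services. Hence
$$x_j\le z_j\le x_j+\dots+x_{j+N-1},\qquad Ez_0\le N\bar x.\tag{15}$$
For the same reason, $\kappa z_j$ is at most one plus the number of arrivals during the previous $N$ services. Each service time is dominated by the time needed for all $K$ users, which has a finite second moment by (4). So the regenerative stationary regime of [1, Prop. 1] exists, and $Ez_0^2<\infty$.

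### A. Drift and Moment Bounds

Put $M=1+n\ln N_e$ and $\Phi(x)=x\max(-n\ln x,-M)$, with $\Phi(0)=0$.

**Lemma 3.** *There are variables $\xi_j$ with $z_{j+1}\le z_j+\xi_j$ such that, uniformly in $K$ and in the state,*
$$\rho E[\xi_j\mid\mathcal F_j]=\Phi(x_j)+o(1),$$
$$E[(T_j/\kappa-x_j)_+^2\mid\mathcal F_j]\le E[\xi_j^2\mid\mathcal F_j]\le Cx_j(1+x_j)/\rho^2.$$

*Proof.* Condition on $\mathcal F_j$, and write $x=x_j$ and $k=\kappa x$. Add independent channels until the group has $k$ of them. Then $T_j\le\bar T:=\rho k/X_k+\rho\eta/2$. The number of arrivals during the service is dominated by a Poisson variable $\bar A$ of mean $\bar T$. Put $\zeta=(\bar A+1-k)/\kappa$, where the $1$ accounts for a possible idle period. Then $z_{j+1}\le z_j+\zeta$.

We have
$$\mathrm{Var}\,\bar A=\rho^2k^2\,\mathrm{Var}(1/X_k)+E\bar T.$$
By (4), the first term is $O(k^2/\rho^2)$ for $k\ge\sqrt\kappa$, and $O(\rho^2k\sqrt\kappa)$ otherwise. The second term is $O(\rho k)$. As $\kappa$ is exponential in $\rho$, this gives $\mathrm{Var}\,\zeta\le Cx(1+x)/\rho^2$.

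For the mean,
$$\rho E\zeta=xb+O(\rho^2/\kappa),\qquad b=\rho\psi(k)\big(\rho-1/\psi(k)\big).$$
By (4) and $m(\kappa)=\rho+o(1)$, the factor $b$ has three properties.

- It converges to $-n\ln x$, uniformly on compact subsets of $(0,\infty)$.
- It is at most $-M-1$ when $x$ exceeds a suitable constant.
- It is $O(x^{-1/2})$ for $x\le1$. Indeed, $|b|\le C(1+\ln(1/x))$ if $k\ge\sqrt\kappa$, and $|b|\le C\rho^2$ otherwise.

Set $\xi_j=\zeta+(-Mx/\rho-E\zeta)_+$. Then $\rho E\xi_j=\max(\rho E\zeta,-Mx)$. This equals $\Phi(x)+o(1)$ uniformly. It is also $O(\sqrt x+x)$, because $x\ge1/\kappa$. The bound on $E\xi_j^2$ follows.

Finally, $E[\xi_j\mid T_j,\bar T]\ge T_j/\kappa-x$, and Jensen's inequality gives the remaining bound. ∎

For $a\ge0$ we have $(z+\xi-a)_+^2\le(z-a)_+^2+2(z-a)_+\xi+\xi^2$. Stationarity, Lemma 3 and (15) give
$$-E[(z_0-a)_+\Phi(x_0)]\le o(\bar x)+C\,Ex_0^2/\rho.\tag{16}$$
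Note that $-\Phi(x)\ge Mx-C$. Taking $a=0$ and using (15), we get
$$Ex_0^2\le C\bar x,\qquad Ez_0^2\le C\bar x.\tag{17}$$
For $a>0$, (16) now gives
$$M\,E[(x_0-a)_+x_0]\le C\,E(z_0-a)_++o(\bar x)\le(C/a+o(1))\bar x.$$
The left side is at least $\frac M2E[x_0^2;x_0>2a]$. Since $z_0\le N\max_{0\le l<N}x_l$, we conclude that
$$E[z_0^2;\,z_0>a]\le(C/a+o(1))\bar x.\tag{18}$$

### B. Distribution of the Backlog over the Files

Put $\beta=(1+\sum_ip_i^2)/2$ and $y=z_0/\beta$. Note that $p_i\le\beta$ for all $i$.

**Lemma 4.** *Suppose $Ke^{-\rho/n}\to\infty$. If $f$ is continuous on $\{0\le x\le z\}$ and $|f(x,z)|\le Cz^2$, then*
$$N\,Ef(x_0,z_0)=E\sum_if(p_iy,\beta y)+o(\bar x).$$

*Proof.* Fix $\delta,\varepsilon\in(0,1)$ and let $\hat z=\max_{0\le l<N}z_l$. Call services $0,\dots,N-1$ *balanced* if they send all $N$ files and satisfy $|x_l-p_{i_l}y|\le\varepsilon$ and $|z_l-\beta y|\le\varepsilon$. We first show that
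$$\Pr(\hat z\ge\delta,\ \text{not balanced})=o(\bar x).\tag{19}$$

Fix a large $A$, and then a large integer $R$. By (17), $\Pr(z_{-R}>A)\le C\bar x/A^2$. By Lemma 3 and (17), the probability that some increment of $z$ between $-R$ and $N$ exceeds $\delta/(2(R+N))$ is $O(\bar x/\rho^2)$. Outside these two events, $\hat z\ge\delta$ implies $z_{-R}\ge\delta/2$. By (15), some $j\in[-R,-R+N)$ then satisfies
$$x_j\ge\delta/(2N),\qquad z_j\le A+1.\tag{20}$$
Event (20) has probability $O(\bar x)$ by Markov's inequality. We claim that, if $R$ is large enough, balance has conditional probability $1-o(1)$ from every state satisfying (20).

Suppose $x_l$ lies in a fixed compact subset of $(0,\infty)$. Since $\kappa/K\to0$, a fraction $1-o_P(1)$ of the served requests come from distinct users. Proposition 1 and (14) give $T_l/\kappa=x_l+o_P(1)$. So file $i$ receives $\kappa(p_ix_l+o_P(1))$ requests during service $l$, and $z_{l+1}=z_l+o_P(1)$.

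Apply this inductively to the finitely many services from $j$ to $N$. With probability $1-o(1)$, all files are queued after service $j$, the later services follow a cyclic order, and the $x_l$ stay in a compact subset of $(0,\infty)$. Put $y_l=x_l/p_{i_l}$. For $l>j+N$,
$$y_l=\sum_{r=1}^Np_{i_{l-r}}\,y_{l-r}+o_P(1),\qquad z_l=\sum_{1\le s\le r\le N}p_{i_{l-r}}\,p_{i_{l-s}}\,y_{l-s}+o_P(1).$$

The first recursion takes convex combinations, and each of $y_l,\dots,y_{l+N-1}$ gives the same weight $p_{i_{l-1}}$ to $y_{l-1}$. So, up to $o_P(1)$, the range of $N$ consecutive terms contracts by the factor $1-\min_ip_i$ every $N$ steps. The weights in the second formula sum to $\beta$. Hence a sufficiently large $R=R(A,\varepsilon)$ gives balance, as claimed. Since $A$ was arbitrary, (19) follows.

Now consider the difference
$$\sum_{0\le l<N}f(x_l,z_l)-\sum_if(p_iy,\beta y),$$
whose absolute value is at most $C\hat z^2$. By (15) and (18), the events $\hat z<\delta$ and $\hat z>1/\delta$ contribute at most $(C\delta+o(1))\bar x$ to its absolute mean. The remaining event has probability at most $C\bar x/\delta$. On it, use (19) and the uniform continuity of $f$. Let $\rho\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. ∎

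### C. Proof of Theorem 2

The mean waiting time accumulated during one service is $E[\kappa(z_0-x_0)T_0+T_0^2/2]$. The served requests accumulate a further $E[\kappa x_0T_0]$ of sojourn time. One service clears $\kappa\bar x$ requests on average. We bound $T_0$ using Lemma 3, (17) and the Cauchy–Schwarz inequality. In the original time unit, this gives
$$\frac{\lambda W}\kappa\le\frac{E[z_0x_0-x_0^2/2]}{\bar x}+o(1),\qquad \frac{\lambda D}\kappa\le\frac{E[z_0x_0+x_0^2/2]}{\bar x}+o(1).\tag{21}$$
By (17), $D=O(W^*)$ uniformly in $K$.

Now assume $Ke^{-\rho/n}\to\infty$. The function
$$\Theta(y)=\sum_ip_i\max(-n\ln(p_iy),-M)$$
is nonincreasing and equals $-n\ln(y/N_e)$ near $y=N_e$. So it is negative and bounded away from zero on $[N_e+\varepsilon,\infty)$, for each $\varepsilon>0$. Also $\sum_i\Phi(p_iy)=y\Theta(y)$.

Use (16) with $a=\beta N_e$, and Lemma 4 with $f=(z-a)_+\Phi(x)$. They give $E[(y-N_e)_+\,y\,|\Theta(y)|]=o(\bar x)$. Since $Ey\le C\bar x$, it follows that
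$$E[y(y-N_e)_+]=o(\bar x).$$
Lemma 4 with $f=x\min(N_e,z/\beta)$ gives
$$E[y\min(N_e,y)]\le NN_e\bar x+o(\bar x).$$
Adding the two displays, $Ey^2\le(NN_e+o(1))\bar x$.

Finally, apply Lemma 4 to the two numerators in (21). The sums over files are $y^2/2$ and $(1/2+\sum_ip_i^2)y^2$, respectively. This proves both upper bounds. SMQ is admissible, so Theorem 1 supplies the matching lower bound on $W$. ∎

*Remark.* The assumption $L\ge3$ is needed. For $L=2$, the bound $T\ge\tau/(\eta\|\mathbf h\|^2)$ gives $ET^2=\infty$. The mean residual service time, and hence $W$, is then infinite at every positive load, although $ET<\infty$.

## VI. DSMQ and Loopback

### A. Heterogeneous Users

DSMQ puts good and bad users in separate queues, but a good user must still wait for the transmission in progress. This ties its delay to the total load.

**Proposition 2.** *There are $c,\rho_0>0$, depending only on $L$, with the following property. Take arbitrary $\eta_u$ and $\lambda_{iu}>0$ with $\rho\ge\rho_0$, and an admissible policy whose power never exceeds $P$. Let $W_{iu}$ be the mean waiting time of requests from user $u$ for file $i$. Then either $W_{iu}>1/(\rho\lambda_{iu})$ for some pair $(i,u)$, or*
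$$W_{iu}\ge\frac{c\,\tau}{\max_v\eta_v}\cdot\frac{e^{\rho/n}}{\rho^2}\quad\text{for every pair }(i,u).$$

*Proof.* Suppose the first alternative fails. By Little's law, user $u$ is waiting for file $i$ at most a fraction $1/\rho$ of the time. Give a group the weight $a(U)=\tau\sum_{u\in U}1/\eta_u$. Weight is then served at a rate $\rho'\in[\rho-1,\rho]$.

Put $X(U)=a(U)G(U)/\tau$. Lemma 2 with $t_u\propto1/\eta_u$ gives $EX(U)\le\mu(|U|)$, where
$$\mu(j)=n\ln\big((j+2)\ln(j+2)\big)+C.$$
By Lemma 1, a transmission lasts $T\ge\sum_sa(U_s)/X(U_s)$. Given the groups, Jensen's inequality yields
$$ET^r\ge\sum_s\big(a(U_s)/\mu(|U_s|)\big)^r,\qquad r=1,2.$$

Sample a group in proportion to its weight. Let $J$ be its size and $\omega=1/\mu(J)$. The BS is busy at most all of the time, so $r=1$ gives $E\omega\le1/\rho'$. The case $r=2$ shows that the mean residual transmission time is at least
$$\frac{\rho'\tau}{2\max_v\eta_v}\,E[J\omega^2].$$

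The definition of $\mu$ gives $J\omega^2\ge c\,\omega^3e^{1/(n\omega)}$. This function of $\omega$ is convex, since it is a positive combination of integer powers of $\omega$. It decreases for $\omega<1/(3n)$. Hence $E[J\omega^2]\ge c\,e^{\rho'/n}/\rho'^3$. By PASTA, every $W_{iu}$ is at least the mean residual time. ∎

If all users have the same total request rate, the first alternative means a mean wait above $K/(\lambda\rho)$. In a large population, the policy must therefore starve some requests or delay everyone exponentially in $\rho$.

### B. Loopback

Loopback, as described in [1], uses the SMQ order and the MMF beamformer, but transmits at a fixed rate $Br_0$. Users who cannot decode return to the queue. We assume that ties between optimal beamformers are broken without regard to user labels.

**Proposition 3.** *In a homogeneous system, for every $r_0>0$ there is $s_0=s_0(L,\eta,r_0)>0$ such that Loopback satisfies*
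$$D\le\frac{(N+1)F}{Br_0s_0}\quad\text{for all }\lambda,\ K\text{ and }(p_i).$$

*Proof.* Put $t=(2^{r_0}-1)/\eta$. By symmetry, a given member of a group of size $k$ decodes with probability
$$s_k=E\Big[\frac1k\sum_u\mathbf 1\{|\mathbf h_u^H\mathbf w^*|^2\ge t\}\Big]\ge\Pr(G_k\ge t)>0,$$
where $\mathbf w^*$ is the MMF beamformer.

Take a continuous function between the indicators of $[2t,\infty)$ and $[t,\infty)$. The uniform law of large numbers over the unit sphere, applied to this function, gives $\liminf_ks_k\ge e^{-2t}$. Thus $s_0=\inf_{k\ge1}s_k>0$.

Each attempt by a request ends within $N+1$ transmissions, each of length $F/(Br_0)$. Given the past, it succeeds with probability at least $s_0$. ∎

In the large-population regime of Theorem 1, Loopback therefore beats every admissible policy by a factor of order at least $e^{\rho/n}/\rho^2$. This does not conflict with the simulations in [1], whose parameters $L=16$ and $K\le40$ lie outside that regime.

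## VII. Conclusion and Future Work

We have found the optimal mean waiting time of admissible policies for homogeneous users, $L\ge3$, heavy traffic and $K\gg e^{\rho/(L-1)}$. It is asymptotic to
$$W^*=\frac2\pi\,\big((L-1)!\big)^{2/(L-1)}\,N_e\,\frac{e^{(\rho-\gamma)/(L-1)}}{\lambda\rho},$$
and the simplest scheme of [1] attains it. The exponential growth comes from serving a preselected group in full on fixed beams. Loopback drops that requirement and has bounded mean delay.

Our limits keep $L$ and $N$ fixed, and we give no rate of convergence. Future work may treat growing $L$ or $N$, groups chosen from the current channel, and fading that is correlated across transmissions.
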